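# The Markovian Traffic Equilibrium for Ride-Hailing Can Be Arbitrarily Far from the Long-Run State of the Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markovian traffic equilibrium of Gao, Cheng, Yan and Jiang (2026) combines road congestion with competition for passengers, and is meant to describe the steady state of a ride-hailing fleet. We ask whether a fleet that follows the equilibrium policy ends up in that state, in the Markov chain with exponential link times that underlies the model. For smooth congestion laws without hypercongestion and smooth concave matching laws, the answer is a dichotomy. If travel times are constant, every equilibrium on every strongly connected network is the long-run state under its own policy. For every other congestion law, every matching law and every $\varepsilon>0$, we construct an instance whose unique equilibrium has more than $1-\varepsilon$ of the fleet hired, while in the long run less than $\varepsilon$ is hired. This holds for almost every initial state of the fluid model and for the stationary distribution of every sufficiently large fleet. One congestible link suffices, and in the long run its delay is below a fraction $\varepsilon$ of its free-flow time. The instances are worst-case constructions that use status-dependent link charges and a penalty for rejecting orders.

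## 1. Introduction

Cities evaluate congestion charges, fleet caps and cruising restrictions with network equilibrium models of ride-hailing. Such a model solves for a distribution of vehicles in which flows balance and drivers respond optimally. It then reports the occupancy, trip volume and revenue of that distribution as the long-run performance of the system.

This last step needs justification. Flow balance makes the equilibrium a rest point of the fleet's motion, but the fleet need not approach that point. When travel times and matching rates are nonlinear, even its time averages need not satisfy the equilibrium equations.

The Markovian traffic equilibrium for ride-hailing (MTER) of Gao et al. (2026) makes the question precise, because it specifies how each vehicle moves from link to link. Its distinguishing feature is that two interactions are endogenous at once. Empty and hired vehicles slow each other down, and empty vehicles compete for orders.

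With either interaction alone, the equilibrium is the long-run state. We show that with both, it can be wrong about almost every vehicle. The failure does not need multiple equilibria, hypercongestion or day-to-day learning, and it occurs for arbitrarily weak congestion.

The mechanism is as follows. Extra empty vehicles on a shared road temporarily hold back the hired ones, so one disturbance becomes two of opposite sign. Where demand is saturated, a marginal vehicle is routed differently from an average one, and the two disturbances can return in phase. The resulting oscillation sends bursts of unmatched vehicles into a zone that they leave slowly, and the fleet accumulates there.

Section 2 reviews related work. Section 3 gives the model and the main results. Section 4 analyzes an idealized network and proves the main theorem. Section 5 gives a small example, Section 6 describes a local remedy, and Section 7 concludes. The longer proofs are in the appendices.

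## 2. Literature Review

Three lines of work are relevant.

**Steady-state models of ride-hailing.** Network models of taxi service go back to Yang and Wong (1998), with congestion added by Wong et al. (2001), Ban et al. (2019) and Xu et al. (2021). Gao et al. (2026) build on the Markovian assignment of Baillon and Cominetti (2008). They prove existence of an MTER, and uniqueness of total link masses on directed cycles without hypercongestion. Their convergence result concerns a numerical iteration, not the motion of the fleet. Li et al. (2026) study best-response dynamics in a three-location model without road congestion. Cycles there come from ties between actions and disappear under a fixed tie-breaking rule.

**Convergence with one interaction.** Braverman et al. (2019) use an $\ell_1$ argument to prove fluid and steady-state convergence for ridesharing networks without road congestion. Como et al. (2015) use $\ell_1$ contraction for monotone flow networks. With congestion and fixed routing probabilities, the model is a closed network of symmetric queues (Kelly 1979), to which entropy arguments apply (Bramson 1996, Anselmi et al. 2013). Proposition 1 adapts these two arguments, and we claim no novelty for its method. Sipione and Como (2025) study the stability of multi-commodity flow networks with fixed routing matrices.

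**Instability in networks.** Multiclass queueing networks can be unstable below capacity under priority or first-in-first-out service (Rybko and Stolyar 1992, Bramson 1994). Closed traffic networks can be unstable under hypercongestion (Daganzo et al. 2011). Benaïm and Le Boudec (2008) show that a mean-field model with a unique rest point can oscillate. Closest to our work, Rybko et al. (2009) construct a closed mean-field priority network whose rest point is not globally attracting. They leave open, for their model, the stronger statement that the stationary distributions fail to converge to it.

**Contribution to the literature.** We determine exactly which congestion laws, within the class of Assumption 1, make the MTER a valid long-run prediction on all networks. For all other laws we prove an essentially maximal error in occupancy, including under the stationary distribution. To our knowledge this is the first such result for a ride-hailing equilibrium model. In contrast to the queueing examples, all vehicles on a link have the same exit rate and none has priority.

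## 3. Model Formulation

We use the model of Gao et al. (2026). A mass $M$ of vehicles moves on a strongly connected network $(\mathcal N,\mathcal A)$, in which parallel links are allowed. Link $a$ has total mass $u_a$, travel time $t_a(u_a)$, empty flow $f_a$ and passenger arrival rate $\lambda_a$. An empty vehicle finishing $a=(i,j)$ receives an order with probability $m_a(f_a)$. The destination is $d\ne j$ with probability $n_j^d$, and the fare is $\chi_j^d$. Links are scaled copies of a *congestion law* $T$ and a *matching law* $m$.

**Assumption 1 (No hypercongestion).** We have $t_a(u)=\bar t_aT(u/\bar c_a)$ with $\bar t_a>0$ and $\bar c_a\in(0,\infty]$. The function $T:[0,\infty)\to(0,\infty)$ is $C^1$, and $0\le rT'(r)<T(r)$.

**Assumption 2 (Concave matching).** We have $m_a(f)=m(f/\lambda_a)$ if $\lambda_a>0$, and $m_a=0$ otherwise. The function $m:[0,\infty)\to(0,1]$ is $C^1$, and $\mu(r):=rm(r)$ is concave and at most $1$.

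Thus flow increases strictly with mass, matches never exceed arrivals, $0\le\mu'\le1$, and $m$ is nonincreasing. The default choices of Gao et al., $T(r)=1+r$ and $m(r)=1-e^{-0.8/r}$, satisfy both assumptions.

**Vehicle decisions.** Let $\beta>0$ be the discount rate, $c_a^E$ and $c_a^H$ the link costs, and $G$ the expected maximum under full-support random shocks. The action values on $a=(i,j)$ solve
$$z_a=-c_a^E(t_a)+e^{-\beta t_a}\Big[(1-m_a)\sigma_j+m_a\sum_d n_j^d\,G(\chi_j^d+\tau_j^d,\sigma_j)\Big],\qquad z_a^d=-c_a^H(t_a)+e^{-\beta t_a}\tau_j^d.\tag{1}$$
Here $\sigma_j$ and $\tau_j^d$ are $G$ applied to the empty and hired values of the links leaving $j$, and $\tau_d^d=\sigma_d$. The resulting link-choice and acceptance probabilities form a *policy* $\pi$, under which every action has positive probability.

**Vehicle movements.** A *compartment* is a link together with a status, either empty or hired with a given destination. Let $\mathcal K$ be the set of compartments reachable from the empty ones. It is a single communicating class. The state $x$ lies in $\mathcal X=\{x\in\mathbb R_+^{\mathcal K}:\sum_kx_k=M\}$, and compartment $k$ on link $a$ has flow $\varphi_k=x_k/t_a(u_a)$.

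Let $R_{kl}(\varphi_k)$ be $\varphi_k$ times the probability, under $\pi$, that a vehicle leaving $k$ next enters $l$. The *loading dynamics*, with time denoted by $s$, are
$$\dot x_l=F_l(x;\pi):=\sum_kR_{kl}(\varphi_k)-\varphi_l.\tag{2}$$
Write $\pi(x)$ for the policy that (1) gives at state $x$. An *MTER* is a state $x^*$ with $F(x^*;\pi(x^*))=0$. We write $\operatorname{occ}(x)$ for the hired fraction of the fleet and $\operatorname{trips}(x)$ for the rate of accepted orders.

**Finite fleets.** In a fleet of $N$ vehicles, each has mass $M/N$. A vehicle leaves link $a$ at rate $1/t_a(u_a)$ and then moves with the probabilities above. This is the continuous-time chain that Gao et al. use to solve their balance equations, with rates evaluated at the current state. The state process $X^N$ is irreducible, and we denote its stationary distribution by $\nu_N$.

Let $\Phi_s$ be the flow of (2). We use two standard facts about density-dependent chains with Lipschitz rates on a compact set (Darling and Norris 2008, Benaïm and Le Boudec 2008). Both also apply when $\pi$ is a Lipschitz function of $x$.

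- **(F1)** For a fixed horizon and a fixed tolerance, the probability that $X^N_s$ departs from $\Phi_s(X_0^N)$ by more than the tolerance is at most $\hat Ce^{-\hat cN}$. The constants $\hat C,\hat c>0$ do not depend on $N$ or $X_0^N$.
- **(F2)** Every weak limit of $\nu_N$ is invariant under $\Phi$. By Poincaré recurrence, it is carried by the points that belong to their own limit set.

### 3.1. Equilibrium Analysis

**Definition 1 (Exact Equilibrium).** An MTER $x^*$ is *exact* if, under the policy $\pi(x^*)$, every solution of (2) converges to $x^*$ and $\nu_N$ converges weakly to the point mass at $x^*$.

**Proposition 1 (One Interaction).** *Under Assumptions 1 and 2, every MTER is exact if (i) all travel times are constant, or (ii) the matching probabilities are replaced by constants.*

The proof is in Appendix A.

For the main result, drivers use logit choice with scale $\vartheta>0$ and pay a fixed operating cost per unit time. Each node has one *prescribed* outgoing link for empty vehicles and one for hired vehicles. Taking another link, or rejecting an order, incurs a fine $\Gamma$. This is within the model of Gao et al.: link fines are part of $c_a^E$ and $c_a^H$, and the rejection fine shifts the mean of the rejection shock.

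**Theorem 1.** *Let $T$ and $m$ satisfy Assumptions 1 and 2, with $T$ nonconstant. For all $\beta,\vartheta>0$ and $\varepsilon\in(0,1/2)$, there is an instance of the form just described with the following properties.*

*(a) It has a unique MTER $x^*$, and $\operatorname{occ}(x^*)>1-\varepsilon$.*

*(b) Under $\pi(x^*)$, for Lebesgue-almost every initial state in $\mathcal X$, the solution of (2) does not converge, and*
$$\limsup_{s\to\infty}\operatorname{occ}(x(s))<\varepsilon,\qquad\limsup_{s\to\infty}\frac1s\int_0^s\operatorname{trips}(x(r))\,dr<\varepsilon\operatorname{trips}(x^*).$$

*(c) Under $\pi(x^*)$, for all sufficiently large $N$,*
$$\mathbb E_{\nu_N}[\operatorname{occ}]<\varepsilon,\qquad\mathbb E_{\nu_N}[\operatorname{trips}]<\varepsilon\operatorname{trips}(x^*).$$

*(d) At $x^*$, and eventually along every solution, $t_a(u_a)<(1+\varepsilon)t_a(0)$ on every link.*

*The capacities can be chosen all finite, or infinite on all links but one. Parts (b)–(d) also hold if drivers use the policy $\pi(x)$ of the current state.*

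Theorem 1 and Proposition 1(i) give the dichotomy.

**Corollary 1.** *Fix laws $T$ and $m$ satisfying Assumptions 1 and 2. Every MTER of every instance built from them is exact if and only if $T$ is constant.*

## 4. Equilibrium Analysis on an Idealized Network

We first work with *circuits*. A circuit consists of roads, which hold all the mass, joined by an acyclic system of instantaneous *stands*. A stand of *level* $c$ that receives flow $f$ divides $\min\{f,c\}$ among its outputs in fixed proportions, and sends $(f-c)^+$ to its *overflow*. It idealizes a pickup area from which passengers take vehicles to several destinations.

### 4.1. An Oscillator with One Congested Link

Since $T$ is nonconstant, we can choose $r_0>0$ and $\bar u\in(1,2]$ with $T'(r_0)>0$ and $T(\bar ur_0)<(1+\varepsilon)T(0)$. The *bottleneck* is a road with travel time $t(u)=T(r_0u)/T(r_0)$. Put $\kappa=t'(1)\in(0,1)$.

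The oscillator has $L$ compartments. Compartments 1 (empty) and 2 (hired) share the bottleneck. Compartments $3,\dots,L$ are empty vehicles on separate roads with constant travel time $h$. The reference masses and flows are
$$x^\circ=(\tfrac12,\tfrac12,h,\dots,h),\qquad\varphi^\circ=(\tfrac12,\tfrac12,1,\dots,1).$$
On these compartments, write $w=x-x^\circ$ and $e=\varphi-\varphi^\circ$. Then $e=Jw+o(|w|)$, where
$$J=\operatorname{diag}\big(I_2-\tfrac\kappa2\mathbf 1\mathbf 1^\top,\ h^{-1}I_{L-2}\big)$$
is symmetric and positive definite. Let $\mathcal P$ be the set of $L\times L$ matrices with positive entries and row sums below one. If marginal flows are routed by $P\in\mathcal P$, the linearized dynamics have matrix $(P^\top-I)J$.

**Lemma 1 (Critical Routing).** *There are $L$, $h$ and $P^0\in\mathcal P$ such that $A:=((P^0)^\top-I)J$ has distinct eigenvalues whose largest real part is zero.*

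*Proof.* We first find an unstable routing, using the polygon method of Dmitriev and Dynkin (1946). A number $\zeta$ is an eigenvalue of $(P^\top-I)J$ if some $v\neq0$ satisfies
$$Pv=y:=v+\zeta J^{-1}v.$$
A stochastic matrix $P$ with this property exists whenever each $y_k$ lies in the convex hull of $v_1,\dots,v_L\in\mathbb C$.

Take $v_1=1$, $v_2=\mathrm i/2$ and $v_k=(1+h\zeta)^{2-k}$ for $k\ge3$. Then $y_3=v_1$ and $y_k=v_{k-1}$ for $k\ge4$. Let $\kappa'=\kappa/(1-\kappa)$. At $\zeta=\mathrm i\omega$,
$$y_1=1-\tfrac14\kappa'\omega+\mathrm i\omega(1+\tfrac12\kappa'),\qquad y_2=\tfrac{\mathrm i}2+O(\omega).$$
Fix a small $\omega>0$ with $|y_1|,|y_2|<1$, and put $h=2\pi/(\omega L)$. As $L\to\infty$, the set $\{v_3,\dots,v_L\}$ converges to the unit circle. So for large $L$ its convex hull contains $y_1$ and $y_2$ in its interior. This remains true when $\zeta$ moves slightly to the right. Hence some stochastic $P$ gives an eigenvalue with positive real part.

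The set $\{(P^\top-I)J:P\in\mathcal P\}$ is open and convex. It contains an unstable matrix by continuity, and a stable one near $P=0$. It therefore contains a matrix whose eigenvalues have largest real part zero. Perturb this matrix to make its eigenvalues distinct, and add a small multiple of $I$ to restore that real part. $\square$

For small $\delta>0$, the matrices $P^\pm=P^0\pm\delta J^{-1}$ lie in $\mathcal P$ and give the linearizations $A\pm\delta I$. Fix $\eta>0$ with
$$L\eta<\tfrac12,\qquad1+2L\eta<\bar u/t(\bar u).\tag{3}$$
Let $\operatorname{sat}_\eta$ denote truncation to $[-\eta,\eta]$. For $0<\eta'<\eta$, define
$$\psi_{kl}=P^-_{kl}\operatorname{sat}_\eta+(P^+_{kl}-P^-_{kl})\operatorname{sat}_{\eta'}.$$
This odd function has slope $P^+_{kl}$ near zero, then $P^-_{kl}$, then $0$. The oscillator is
$$\dot w_l=-e_l+\sum_k\psi_{kl}(e_k).\tag{4}$$
A *complete trajectory* is a solution that stays in the state space for all $s\in\mathbb R$.

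**Lemma 2 (Trapping Regions).** *For suitable $\delta$ and $\eta'$, the matrix $A+\delta I$ has no eigenvalue on the imaginary axis and at least one to its right. Moreover, there are a norm $\|\cdot\|$, a quadratic form $V\le\|\cdot\|^2$ and numbers $r_1>0$ and $\rho\in(0,r_1^2)$ with the following property. Put*
$$B=\{\|w\|\le r_1\},\qquad U=B\cap\{V\ge\rho\},\qquad Z=B\cap\{V\le\rho\}.$$
*A solution of (4) that starts in $B$, or in $U$, lies in the interior of that set at all later times. The only complete trajectory in $Z$ is $w\equiv0$.*

The proof is in Appendix B.1.

### 4.2. Draining the Fleet

We add two roads with unit travel time: $H$, which carries hired vehicles, and $E$, which carries empty ones. Let $g<1$ be the largest row sum of $P^+$ and $P^-$. Put
$$b_l=\varphi_l^\circ-\sum_k\psi_{kl}(\eta)>0,\qquad b=\sum_lb_l.$$
For parameters $\eta_0\in(0,\eta')$ and $\theta\in(0,2/3)$, the circuit is wired as follows.

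1. Of the outflow of oscillator compartment $k$, the amount $\psi_{kl}(e_k)+\psi_{kl}(\eta)$ goes to compartment $l$. The *leak* $\Lambda_k=(1-g)(\min\{e_k,\eta\}-\eta_0)^+$ goes to $E$, and the rest goes to $H$. These amounts are nondecreasing and piecewise linear in $\varphi_k$, and vanish at $\varphi_k=0$. Five stands in series produce them. The stands cut the flow at $e_k=-\eta,-\eta',\eta_0,\eta',\eta$ and use the slopes as proportions. The last overflow goes to $H$.
2. Each of $H$ and $E$ feeds a stand of level $2b$ whose overflow returns to the same road. The outputs are $o_H=\min\{x_H,2b\}$ and $o_E=\min\{x_E,2b\}$.
3. The flow $o_H+o_E$ enters a stand of level $b$, which supplies the oscillator in proportions $b_l/b$. Its overflow enters a stand of level $4b$, which sends a fraction $\theta$ to $E$ and the rest to $H$.
4. Each of the hired compartments $2$ and $H$ is entered through an *entry stand* with one output and a level above any possible inflow. Level $1$ suffices for compartment 2.

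Overflows not specified above carry no flow and are directed to $E$.

We say that this circuit, or a refinement of it with more compartments, *drains with constant $C$* if it satisfies the following conditions.

- **(S1)** It has exactly one rest point, and the vector field is $C^1$ near it. There $\|w\|^2<\rho$ and $x_H>M-C$. On mass-preserving directions, the Jacobian has no eigenvalue on the imaginary axis and at least one to its right.
- **(S2)** A complete trajectory with $w(0)\in B$ has $w(s)\in\operatorname{int}B$ for $s\in[1,2]$. The same holds for $U$.
- **(S3)** The rest point is the only complete trajectory with $w\in Z$ at all times.
- **(S4)** A complete trajectory with $\|w\|^2\ge\rho$ at all times has $x_E>M-C$ at all times.
- **(S5)** On every complete trajectory, the bottleneck mass is below $\bar u$.

**Lemma 3 (The Circuit Drains).** *There are $\eta_0$, $\theta$ and $C$, independent of $M$, such that the circuit drains with constant $C$ for all large $M$. At the rest point, no stand receives a flow equal to its level.*

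*Proof.* The inflow to oscillator compartment $l$ is at most $\varphi_l^\circ+L\eta$. By (3), the bottleneck mass falls at a rate bounded away from zero whenever it is at least $\bar u$. Going backward in time, such a mass would eventually exceed $M$. This proves (S5). In the same way, $x_k\le2h$ for $3\le k\le L$. So on complete trajectories the oscillator has mass at most $C_0:=2+2hL$, and every $e_k\le2$.

Let $M>C_0+4b$. On complete trajectories we then have $o_H+o_E\ge2b$. Thus $w$ solves (4), and
$$\dot x_E=\Lambda+\theta(o_H-b)-(1-\theta)o_E,\qquad\Lambda:=\sum_k\Lambda_k.\tag{5}$$
Lemma 2 gives (S2).

At a rest point, (4) gives $|e|_1\le g|e|_1$. So $e=0$, and $w=0$ because flows determine masses. Suppose that $w\equiv0$. The right side of (5) equals $\theta b-(1-\theta)x_E$ for $x_E\le2b$, and is at most $(3\theta-2)b<0$ otherwise. Its only complete trajectory is the constant $x_E=\theta b/(1-\theta)<2b$. This proves (S3) and the uniqueness of the rest point.

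At that point $x_H\ge M-C_0-2b>2b$, and inspection of the wiring shows that no stand is at its level. In the coordinates $(w,x_E)$, the Jacobian is $\operatorname{diag}(A+\delta I,\theta-1)$. This gives (S1) for any $C>C_0+2b$.

For (S4), suppose that $\|w\|^2\ge\rho$ at all times. By compactness, $|e|_1\ge c_1>0$, where $c_1$ does not depend on $M$, $\eta_0$ or $\theta$. Summing (4) gives
$$\frac d{ds}\sum_lw_l\ \ge\ (1-g)\sum_ke_k^--\sum_ke_k^+\ \ge\ (1-g)c_1-2\sum_ke_k^+.$$
The left side integrates to at most $C_0$ over any interval $I$. Also $\Lambda_k\ge(1-g)(\eta e_k^+/2-\eta_0)$. Hence, for small $\eta_0$, there is $c_2\in(0,b]$ with
$$\int_I\Lambda\,ds\ge2c_2|I|-C_0.$$
Choose $\theta$ so that $(2-3\theta)b=c_2$. While $x_H\ge2b$, equation (5) gives $\dot x_E\ge\Lambda-c_2$. Over an interval $I$ on which $x_H\ge2b$, the mass $x_E$ therefore grows by at least $c_2|I|-C_0$. Such intervals have bounded length, and by conservation of mass $x_H$ grows by at most $2C_0$ on each. So $x_H\le2b+2C_0$ at all times, and we can take $C=2b+3C_0+1$. $\square$

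### 4.3. From the Circuit to a Ride-Hailing Network

Let $\mu_\infty=\sup\mu$. We build the network from directed paths and *connector* links.

**Stands.** A stand of level $c$ becomes a path. Its first $\ell$ links each have demand $c/(\ell\mu_\infty)$. The path then visits one new destination node for each output with a positive proportion, and orders choose these nodes in the stand's proportions. Hired vehicles are prescribed to follow the path. Empty vehicles are prescribed to follow its first $\ell$ links and then a connector to the target of the overflow. At each destination node, empty vehicles are prescribed a connector to the target of that output.

**Empty roads.** Each of the roads $3,\dots,L$ and $E$ is a one-link path, prescribed for both statuses. At its head, empty vehicles are prescribed a connector to the stand that the road feeds.

**Hired roads.** The bottleneck and $H$ are inserted into the paths of their entry stands. After the last demand link come a link to the tail of the road, the road itself, and a link to the destination node. The connector from that node carries the outflow of the hired compartment. Empty vehicles are prescribed the road at its tail and a connector at its head. For the bottleneck, connectors bound for compartment 1 end at the tail, and the connector at the head carries the outflow of compartment 1. For $H$, the connector at the head leads to $E$.

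**Completion.** All other connectors end at the first node of the target's path. The paths partition the nodes. We join them end to start in a cycle, using additional links prescribed for hired vehicles. The prescribed hired links then form a Hamiltonian cycle, so the network is strongly connected. No other links have demand.

All links other than roads have free-flow time $t_0$, and all links other than the bottleneck have capacity $\bar c$. Fares are arbitrary.

**Lemma 4 (Realization).** *Fix $M$ as in Lemma 3. Choose $\ell$ large, then $t_0$ small, and then $\bar c\le\infty$ and $\Gamma<\infty$ large. Then $\dot x=F(x;\pi(x))$ drains with constant $C$. So does $\dot x=F(x;\pi(x^*))$, where $x^*$ is the rest point of the first system.*

**Lemma 5 (Long-Run Behavior).** *In both systems of Lemma 4, almost every solution has its limit set in $\mathcal D=\{x_E>M-C\}$. Every weak limit of $\nu_N$ gives $\mathcal D$ probability one.*

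These lemmas are proved in Appendices B.2 and B.3.

*Proof of Theorem 1.* Let $C'$ be the total demand of all stands other than the entry stand of $H$. It does not depend on $M$ or $\ell$. Choose $M$ large enough for Lemma 3 and so that
$$4(C+C')<\varepsilon(M-C).$$
Apply Lemma 4. Take $\Gamma$ and $\bar c$ so large that prescribed actions have probability at least $1/2$ and $T(M/\bar c)<(1+\varepsilon)T(0)$.

The rest points of $F(x;\pi(x))$ are the MTERs, so (S1) gives (a). Every limit set is compact and consists of complete trajectories, so (S5) gives (d). On $\mathcal D$ we have $\operatorname{occ}<C/M<\varepsilon$, and $\mathcal D$ contains no rest point. Lemma 5 therefore gives the nonconvergence and the bounds on occupancy.

It remains to compare trip rates. At $x^*$, the flow of compartment $H$ is at least $(M-C)/2$, and at least half of it proceeds to its destination. So $\operatorname{trips}(x^*)\ge(M-C)/4$.

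That destination can be reached only through the road $H$, whose travel time is at least one. Hence, in time average or in stationary expectation, the rate of orders accepted at the entry stand of $H$ is at most the mean of $x_H$. All other stands accept orders at total rate at most $C'$. By Lemma 5, the upper limits of the trip rates in (b) and (c) are at most $C+C'<\varepsilon\operatorname{trips}(x^*)$. $\square$

## 5. A Stylized Example

The network of Theorem 1 is large because it must work for arbitrarily weak congestion. With stronger congestion, a small circuit is already unstable.

Two roads have travel time $1+u$, so each has maximum flow $1$. A depot sends hired flow $0.8$ into each road. After drop-off, a stand of level $0.75$ returns vehicles to the depot. The surplus drives empty over the other road, repeats it with probability $1/2$ after each traversal, and otherwise returns to the depot. With empty and hired masses $x_i,y_i$ and flows $f_i,h_i$,
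$$\dot x_i=(h_{3-i}-0.75)^+-f_i/2,\qquad\dot y_i=0.8-h_i,\qquad i=1,2.$$
The unique rest point is $(x_i,y_i)=(1,8)$, at which each road carries 90% of its maximum flow. The difference between the two roads has linearization
$$\frac1{10}\begin{pmatrix}0.35&-0.15\\0.8&-0.2\end{pmatrix}.$$
Its eigenvalues are approximately $0.0075\pm0.0211\,\mathrm i$. A small imbalance therefore grows about ninefold in each cycle.

## 6. Extension: Capping the Offer Probability

If drivers keep their policy, a platform can obtain local stability on any network by withdrawing an arbitrarily small part of the fleet and capping offers.

**Proposition 2.** *Under Assumptions 1 and 2, let $x^*$ be an MTER with flows $\varphi^*$ and matching probabilities $m_a^*$. Keep the policy $\pi(x^*)$, offer orders with probability $\min\{m_a^*,m_a(f_a)\}$, and reduce the fleet to any $M'\in(0,M)$. Then there is a locally asymptotically stable state with flows $r\varphi^*$, where $r\to1$ as $M'\to M$.*

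*Proof.* The mass needed to carry $r\varphi^*$ increases continuously and strictly from $0$ to $M$ as $r$ goes from $0$ to $1$. This determines $r<1$. Near the resulting state $f_a<f_a^*$, so the offer probabilities equal the constants $m_a^*$. With these constants, the function (6) of Appendix A decreases along all interior solutions, and these converge to that state. The state is thus a strict minimum of a Lyapunov function. $\square$

## 7. Conclusions and Future Directions

A unique ride-hailing equilibrium with nearly free-flowing traffic need not describe the long-run state of the fleet, even approximately. Congestion and competition for passengers are each harmless in this respect, but their combination is not. A computed equilibrium should therefore be checked against the loading dynamics, at a minimum through the eigenvalues of the Jacobian of (2).

Theorem 1 is a worst-case result. It turns a small persistent oscillation into a large error by means of a nearly saturated zone, and it gives no bound on the time or fleet size required. It does not show that any calibrated city model is unstable.

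Three questions remain open. The first is whether large errors occur when link costs do not depend on status and rejection is free. The second is whether they occur when vehicles traverse links of fixed length instead of leaving at a Markovian rate. The third is which structural conditions on a network guarantee exactness in the presence of both interactions.

## Appendix A. Proofs in Section 3

*Proof of Proposition 1.* By (F2), it suffices to show that all solutions converge to $x^*$.

(i) Since $0\le\mu'\le1$, each $R_{kl}$ is nondecreasing. Also $\sum_lR_{kl}(\varphi)=\varphi$. The difference $\Delta=x-x^*$ therefore solves
$$\dot\Delta=(P(s)^\top-I)D\Delta.$$
Here $D$ is the diagonal matrix of reciprocal travel times, and $P(s)$ is the stochastic matrix of mean slopes of $R_{kl}$ between $\varphi_k^*$ and $\varphi_k(s)$. This is the forward equation of a time-inhomogeneous Markov chain.

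Transitions between consecutive empty compartments have slopes bounded away from zero, because every order is rejected with positive probability. Possible transitions out of hired compartments have constant positive slopes. These transitions lead from every compartment to one fixed empty compartment. So the transition matrix over any unit interval has a column bounded below by a fixed positive constant. It contracts zero-sum vectors in $\ell_1$ by a fixed factor, and $\Delta\to0$.

(ii) Now $R_{kl}(\varphi)=\Pi_{kl}\varphi$ for an irreducible stochastic matrix $\Pi$ with $\Pi^\top\varphi^*=\varphi^*$. From time one on, all masses are bounded away from zero. Define
$$\mathcal L(x)=\sum_kx_k\Big(\log\frac{x_k}{\varphi_k^*}-1\Big)-\sum_a\int_0^{u_a}\log t_a(u)\,du.\tag{6}$$
With $r_k=\varphi_k/\varphi_k^*$, we have $\partial\mathcal L/\partial x_k=\log r_k$. Hence
$$\dot{\mathcal L}=\sum_{k,l}\varphi_k^*\Pi_{kl}\,r_k\log\frac{r_l}{r_k}\le\sum_{k,l}\varphi_k^*\Pi_{kl}(r_l-r_k)=0.$$
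Equality requires all $r_k$ to be equal. Link flow increases strictly with link mass and total mass is fixed, so their common value is then $1$, and $x=x^*$. LaSalle's principle completes the proof. $\square$

## Appendix B. Proofs in Section 4

### B.1. Trapping Regions

*Proof of Lemma 2.* Expand $w$ in an eigenbasis of $A$. Let $Q_c$ be the sum of the squared moduli of the coordinates whose eigenvalues have real part zero, and $Q_s$ the sum over the others. Put $\|w\|^2=Q_c+Q_s$ and $V=Q_c-Q_s$. Along $\dot w=Aw$ we have $\dot Q_c=0$ and $\dot Q_s\le-2\alpha Q_s$ for some $\alpha>0$.

When $|e|_\infty\le\eta$, equation (4) reads
$$\dot w=(A-\delta I)w+2\delta J^{-1}\operatorname{sat}_{\eta'}(e)+((P^-)^\top-I)(e-Jw).\tag{7}$$
Near zero, $2\|J^{-1}\operatorname{sat}_{\eta'}(e)\|\le C_*\|w\|$. Neither $C_*$ nor the neighborhood depends on $\delta$ or $\eta'$. We choose the constants in the following order.

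1. Choose $\delta$ with $P^\pm\in\mathcal P$ and $(C_*+2)\delta<\alpha/3$. This gives the claim about $A+\delta I$.
2. Choose $r_1$ so small that, on $B$, masses are positive, the bound with $C_*$ holds, $|e|_\infty\le\eta$, and the last term of (7) has norm at most $\delta\|w\|/2$.
3. Choose $\eta'$ so that the middle term of (7) has norm at most $\delta r_1/4$.
4. Choose $r_2\le r_1$ so that $\|w\|\le r_2$ implies $|e|_\infty\le\eta'$, and put $\rho=r_2^2/3$.

On the boundary of $B$, equation (7) gives $\frac12\frac d{ds}\|w\|^2\le-\delta r_1^2/4$. This proves the claim for $B$.

For $\|w\|\le r_2$, we have $\|\dot w-(A+\delta I)w\|=o(\|w\|)$. Decreasing $r_2$ if necessary, this error is at most $\delta\|w\|/2$, and so
$$\dot V\ge2\delta Q_c+2(\alpha-\delta)Q_s-\delta\|w\|^2\ge\delta\|w\|^2.$$
For $w\in Z$ with $\|w\|\ge r_2$, we have $Q_s=(\|w\|^2-V)/2\ge\|w\|^2/3$, and so
$$\dot V\ge2\alpha Q_s-2(C_*+2)\delta\|w\|^2>0.$$
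Thus $\dot V>0$ on $Z\setminus\{0\}$, which proves the claim for $U$. A complete trajectory in $Z$ must tend to $0$ in both time directions. Then $V$ is constant along it, so it is zero. $\square$

### B.2. Realization

We first show that draining survives regular and singular perturbations. All systems below are Lipschitz, conserve mass and keep masses nonnegative.

**Lemma 6 (Persistence).** *Suppose a system drains with constant $C$. Then so do all sufficiently late members of an approximating sequence of either of the following kinds.*

*(a) The vector fields are defined on the same simplex. They converge uniformly, and in $C^1$ near the rest point.*

*(b) The approximating systems are*
$$\dot x=g_0(x,y),\qquad t_0\dot y_i=g_i(x,y_1,\dots,y_{i-1})-y_i\quad(i\ge1)$$
*on $\{x,y\ge0:\sum x_k+t_0\sum y_i=M\}$, with $t_0\to0$. The $g_i$ are fixed $C^1$ functions. The original system is $\dot x=g_0(x,Y(x))$, where $y=Y(x)$ solves $y_i=g_i$ for all $i\ge1$.*

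*Proof.* We treat (b). Case (a) is the same argument without the variables $y$.

*Compactness.* On a complete trajectory, writing $g_i(s)$ for the value of $g_i$ at time $s$,
$$y_i(s)=\int_0^\infty e^{-r}g_i(s-t_0r)\,dr.\tag{8}$$
By induction on $i$, $y$ is bounded independently of $t_0$. So $x$ is uniformly Lipschitz, and a second induction gives $y=Y(x)+O(t_0)$. By the Arzelà–Ascoli theorem, any sequence of complete trajectories has a subsequence that converges locally uniformly to a complete trajectory of the original system.

The hypotheses of (S2), (S4) and (S5) are closed conditions, and their conclusions are open. A sequence of violations, shifted in time if necessary, would therefore give a violation in the limit. So these three properties persist.

*Isolation.* Rest points exist by Brouwer's theorem, and by compactness they converge to the original rest point $\hat x$. Compactness applied to time shifts also shows that complete trajectories with $w\in Z$ converge to $\hat x$ uniformly on $\mathbb R$. To obtain uniqueness and (S3), it thus suffices to exclude a sequence of pairs of distinct complete trajectories converging uniformly to $\hat x$.

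Let $(\Delta x,\Delta y)$ be the difference of such a pair. By (8) and induction, $\sup|\Delta y|=O(\sup|\Delta x|)$. Rescale the difference so that $\sup|\Delta x|=1$, and shift time so that $|\Delta x(0)|\ge1/2$. Then $\Delta x$ is uniformly Lipschitz, and (8) gives $\Delta y=DY(\hat x)\Delta x+o(1)$ uniformly.

A subsequence of $\Delta x$ converges to a bounded nonzero solution, on all of $\mathbb R$, of the original system linearized at $\hat x$. Its coordinates sum to zero. This is impossible, because that linearization has no eigenvalue on the imaginary axis.

*Spectrum.* An eigenvalue on the imaginary axis for the approximating systems would give bounded nonzero solutions of their linearizations. The preceding argument excludes these too. After eliminating $y$, their eigenvalues in the right half-plane are the zeros of
$$\det\Big(\zeta I-\partial_xg_0-\partial_yg_0\big((1+t_0\zeta)I-\partial_y\mathbf g\big)^{-1}\partial_x\mathbf g\Big),\qquad\mathbf g=(g_i)_{i\ge1}.$$
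This function converges locally uniformly to the characteristic polynomial of the original Jacobian. By Hurwitz's theorem, a zero with positive real part persists. Its eigenvector is mass-preserving, because mass is conserved and the eigenvalue is nonzero. The remaining inequalities in (S1) are strict, so they persist as well. $\square$

*Proof of Lemma 4.* In Steps 1–3, all vehicles take the prescribed links and accept all orders, and $\bar c=\infty$.

*Step 1: The matching law.* Keep the stands instantaneous, but let each consist of its $\ell$ demand links, with $\lambda=c/(\ell\mu_\infty)$. Its overflow $O_\ell(f)$ is the $\ell$-fold iterate of $f\mapsto f-\lambda\mu(f/\lambda)$. This map is convex and nondecreasing, and hence so is $O_\ell$.

Each link removes at most $c/\ell$, so $O_\ell(f)\ge(f-c)^+$. If $O_\ell(f)\ge r>0$, then each link removes at least $\lambda\mu(r/\lambda)$. Thus, for every $r>0$,
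$$O_\ell(f)\le\max\{r,\ f-c\,\mu(r/\lambda)/\mu_\infty\}.$$
It follows that $O_\ell(f)\to(f-c)^+$ uniformly. By convexity and monotonicity, the derivatives converge uniformly on compact subsets of $[0,\infty)\setminus\{c\}$. No stand is at its level at the rest point, so Lemma 6(a) applies. Fix a large $\ell$.

*Step 2: Positive travel times.* Call a compartment *regular* if it can be reached from $E$ under the prescribed behavior. The regular compartments on roads are those of the circuit. Let $y$ be the flows of the other regular compartments, whose masses are $t_0y$. The stands are arranged acyclically, so these compartments can be ordered as in Lemma 6(b). The limit system is that of Step 1. Fix a small $t_0$.

*Step 3: The remaining compartments.* The other compartments of $\mathcal K$ receive no flow from regular ones. The transitions among them are acyclic. Indeed, a hired vehicle follows the Hamiltonian cycle to its destination and then takes a regular connector. An empty vehicle enters a regular compartment at its next move, or after passing over $H$ and the connector to $E$.

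By induction along this order, these compartments have zero mass on complete trajectories. At the rest point the Jacobian is block triangular, and their block is triangular with negative diagonal. So (S1)–(S5) hold on the full simplex $\mathcal X$.

*Step 4: Logit choice and finite capacities.* Put $\gamma_0=e^{-\vartheta\Gamma}$, and write (1) for the action values excluding the current fine. Each $G$ becomes
$$\vartheta^{-1}\log\Big(e^{\vartheta z_{\rm prescribed}}+\gamma_0\sum_{\rm others}e^{\vartheta z}\Big),$$
where acceptance is the prescribed response to an order. For all $\gamma_0\in[0,1]$, the Bellman operator is a sup-norm contraction with modulus at most $\exp(-\beta\min_at_a(0))$. It is smooth in the values, the travel times, the matching probabilities and $\gamma_0$.

By the implicit function theorem, its fixed point and the first derivatives of that fixed point are bounded over the relevant compact parameter set. Each fined action therefore has probability $\gamma_0$ times a function of $x$ that is bounded in $C^1$, uniformly in large $\Gamma$ and $\bar c$.

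As $\bar c\to\infty$, the travel times off the bottleneck converge to constants in $C^1[0,M]$. Hence, as $\Gamma,\bar c\to\infty$, both $F(x;\pi(x))$ and $F(x;\pi(x^*))$ converge in $C^1$ to the vector field of Step 3. Lemma 6(a) completes the proof. $\square$

### B.3. Long-Run Behavior

*Proof of Lemma 5.* The point $x^*$ is the unique rest point of both systems. It lies in the relative interior of $\mathcal X$, because $\mathcal K$ is a communicating class. All neighborhoods below are relative to $\mathcal X$.

*Fluid solutions.* Let $\mathcal G=\bigcap_{s\ge0}\Phi_s(\mathcal X)$. This compact set is the union of the complete trajectories, and it attracts $\mathcal X$ uniformly. By compactness and continuity, the implications in (S2) hold for all starting points in some neighborhood $\mathcal O$ of $\mathcal G$.

Every solution eventually stays in $\mathcal O$. If it then visits $B$ or $U$, iterating (S2) keeps it in the interior of that set from one time unit later. So one of three cases holds at all large times:
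$$w\in U,\qquad w\notin B,\qquad\text{or}\qquad w\in B\setminus U.\tag{9}$$
Its limit set consists of complete trajectories. In the first two cases it lies in $\mathcal D$, by (S4). In the third case it is $\{x^*\}$, by (S3).

By (S1) and the stable manifold theorem, the local stable manifold of $x^*$ has positive codimension. Each $\Phi_s$ has a Lipschitz inverse on its image. The set of initial states attracted to $x^*$ is therefore a countable union of null sets. This proves the first claim.

*Finite fleets.* By (F2) and (9), a weak limit $\nu$ of $\nu_N$ is carried by $\mathcal D\cup\{x^*\}$. We show that $\nu(\{x^*\})=0$ by comparing exponential rates, in the spirit of Benaïm (1998).

Choose a compact neighborhood $\mathcal O'$ of $\mathcal G$ whose forward orbits stay in $\mathcal O$. Choose $\bar s\ge1$ with $\Phi_s(\mathcal X)\subset\operatorname{int}\mathcal O'$ for all $s\ge\bar s$. The compact set $W=\{x\in\mathcal O':w\in U\}$ then satisfies $\Phi_{\bar s}(W)\subset\operatorname{int}W$. By (F1), the stationary chain satisfies
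$$\mathbb P(X_0^N\in W,\ X_{\bar s}^N\notin W)\le\hat Ce^{-\hat cN}.$$
By stationarity, the opposite crossing has the same probability. So for every integer $j\ge1$,
$$\mathbb P(X_0^N\notin W,\ X_{j\bar s}^N\in W)\le j\hat Ce^{-\hat cN}.\tag{10}$$

Let $\mathcal B_r$ be the open $\ell_1$ ball of radius $r$ about $x^*$. For small $r$, it lies in $\mathcal O'$ and has $\|w\|^2<\rho$, so it is disjoint from $W$. Pick $x'\in\mathcal B_r$ that is not attracted to $x^*$. Its solution falls under the first case of (9). So there is $j$ with $\Phi_s(x')\in\operatorname{int}W$ for all $s\in[j\bar s-1,j\bar s]$. Pick $N$-vehicle states $x'_N\in\mathcal B_r$ converging to $x'$.

From any state in $\mathcal B_r$, we can reach $x'_N$ by relocating at most $rN/M$ vehicles one at a time, each in at most $|\mathcal K|$ jumps. For small $r$ and large $N$, every mass stays above $x_k^*/2$ along the way. Each required jump is therefore the next one with probability at least some $p_0>0$, independent of $r$ and $N$.

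The total jump rate is at least $N/\max_at_a(M)$. So for small $r$, conditionally on this sequence of jumps, it takes less than one time unit with probability at least $1/2$. By the strong Markov property and (F1), the chain is then in $W$ at time $j\bar s$ with probability at least $1/2$, for large $N$. Comparing with (10),
$$\tfrac14\,p_0^{|\mathcal K|rN/M}\,\nu_N(\mathcal B_r)\le j\hat Ce^{-\hat cN}.$$
The constant $\hat c$ does not depend on $r$. Fix $r$ so small that $|\mathcal K|r\log(1/p_0)<\hat cM$. Then $\nu_N(\mathcal B_r)\to0$. Since $\mathcal B_r$ is open, $\nu(\{x^*\})=0$, and hence $\nu(\mathcal D)=1$. $\square$
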